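# Sharp capacity bounds for splay states in an exact neural mass model of synaptic working memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the exact neural mass model of Taher, Torcini and Olmi, several items are held in working memory as a splay state, in which the loaded populations burst in turn. The capacity of this model has been estimated heuristically. We determine how large it can be, up to constant factors, for splay states with a bounded number of spikes per cycle and a less active unloaded population. Let $J$ be the excess of self-coupling over cross-coupling and $\Delta$ the spread of the excitabilities. For large $J^2/\Delta$, no such state holds more than a constant times $(J^2/\Delta)^{2/3}\ln(J^2/\Delta)$ items, whatever the time constants and the inhibitory circuit. We construct stable states of the autonomous model that reach this order, using a weakly driven, nearly homogeneous inhibitory pool tuned to resonance. If the common input must damp perturbations by a fixed factor between consecutive bursts, the sharp order is $(J^2/\Delta)^{1/3}$. At the time constants of the original model and large $J$, the construction stores of order $J\ln J$ items, where the heuristic formula gives $O(\sqrt J)$.

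## Author summary

According to the synaptic theory of working memory, each remembered item is refreshed by a brief volley of spikes, and the capacity is the number of volleys that fit in one cycle. This suggests that slower synapses always allow more items. We prove that they do not in networks of heterogeneous quadratic integrate-and-fire neurons with population-level plasticity. The most excitable neurons are needed to start a volley, but they also fire in populations that store nothing. Keeping those populations quiet therefore limits the cycle. For evenly spaced volleys we find the order of the resulting ceiling, and we build networks that reach it.

## Introduction

Short-term plasticity allows an item to be kept in working memory (WM) by occasional population bursts, which renew the facilitation of recurrent synapses [1]. Several items coexist if their bursts alternate. Mi, Katkov and Tsodyks [2] estimated the resulting capacity in a rate model, as the longest cycle $T_c$ divided by the inter-burst interval $T_b$.

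Taher, Torcini and Olmi [3] carried this theory over to the exact mean-field equations for quadratic integrate-and-fire (QIF) neurons [4]. They observed splay states of up to five items and derived the estimate

$$N_c^{\max}\simeq\frac{\tau_d}{\tau_m}\ln\!\left[\frac{\tau_f/\tau_d}{1-U_0}\right]\frac{\sqrt{\mathcal C}}{\pi},\tag{1}$$

where $\mathcal C$ is an affine function of the couplings. The derivation treats rates and synaptic efficacies as constant between bursts, and the result is close to their simulations. It does not contain the heterogeneity, and it is not a bound in either direction.

Bursting of a single population of this model was later studied by slow-fast dissection and numerical continuation [5]. Chunking in the rate model has been analysed in terms of the basic capacity of [2], see [6]. The dependence of capacity on synaptic strength has also been examined for persistent bumps [7]. We know of no rigorous capacity bound for the model of [3], and of no proof that it has stable states with many items.

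We first specify the states to be counted and bound their size. We then construct networks that attain the bounds and compare them with Eq (1). The proofs are in Methods.

## Results

The model of [3] has $N_{\rm pop}$ excitatory populations. Population $k$ has rate $r_k>0$, mean potential $v_k$, resources $x_k$, utilization $u_k$ and efficacy $w_k=u_kx_k\in[0,1]$:

$$\begin{aligned}
\tau_m\dot r_k&=\frac{\Delta}{\pi\tau_m}+2r_kv_k, &
\tau_m\dot v_k&=v_k^2-(\pi\tau_mr_k)^2+I(t)+\tau_mJw_kr_k,\\
\dot x_k&=\frac{1-x_k}{\tau_d}-u_kx_kr_k, &
\dot u_k&=\frac{U_0-u_k}{\tau_f}+U_0(1-u_k)r_k .
\end{aligned}\tag{2}$$

Here $J=J_{ee}^{(s)}-J_{ee}^{(c)}>0$, and the input common to all excitatory populations is

$$I(t)=H^{(e)}+I_B+\tau_m\Big(J_{ei}r_0+J_{ee}^{(c)}\sum_{l\ge1}w_lr_l\Big).$$

The inhibitory pool $(r_0,v_0)$ obeys the first line of Eq (2) with parameters $\tau_m^i,\Delta^{(i)}$ and total input $H^{(i)}+I_B+\tau_m^i(J_{ii}r_0+J_{ie}\sum_{l\ge1}r_l)$. We use the dimensionless quantities

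$$\kappa=\frac{J^2}{\pi^2\Delta},\qquad \theta=\frac{J\tau_d}{\pi\tau_m}.$$

### Multi-item states

The integral of $r_k$ over an interval is the number of spikes per neuron emitted in it. Fix thresholds $0<n_0<n_1\le n_2$, for example $0.1$, $0.9$ and $1.1$. An **$N$-item splay state** is a solution of period $T_c=NT_b$ with the following properties.

1. The input $I$ has period $T_b$, and $N$ loaded populations follow one trajectory with shifts $0,T_b,\dots,(N-1)T_b$.
2. Each loaded population emits at most $n_2$ spikes per neuron in a cycle. At least $n_1$ of them fall in one *slot*, that is, an interval of length $T_b$.
3. Some other excitatory population emits at most $n_0$ spikes per neuron in a cycle.

Property 2 gives each item its own burst, and property 3 distinguishes loaded from unloaded populations. Without separation in time the count would be trivial, since any number of uncoupled bistable populations can be active together.

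A population driven by $I(t)$ alone, without self-coupling, has a unique periodic regime $(r_*,v_*)$. Small deviations from it shrink by the factor $e^{-D}$ per slot, where

$$D=-\frac2{\tau_m}\int_0^{T_b}v_*\,dt>0 .$$

We call the state **resetting** if $D\ge1$. This is our formalization of the picture behind Eq (1), in which strong inhibition intervenes between any two bursts.

### Limits on the memory capacity

**Theorem 1.** There is a constant $C$, depending only on $n_0,n_1,n_2$, such that the following holds for all parameters with $J,\Delta>0$.

(a) Every $N$-item splay state with $N\ge C$, stable or not, satisfies

$$T_b\ge\frac{\tau_m}{CJ\ln N}\qquad\text{and}\qquad \frac{N}{\ln N}\le C\kappa^{2/3}.$$

(b) If such a state is resetting, then $N\le C\kappa^{1/3}$.

(c) Drop property 1, and replace the slots in property 2 by any $N$ disjoint intervals of the cycle. Every periodic solution of this kind has $N\le C(1+\kappa)$.

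The proof uses only the first line of Eq (2) and $0\le w_k\le1$. It therefore covers any continuous common input with the stated period, including delayed inhibition and non-specific stimulation.

### Networks attaining the limits

**Theorem 2.** Fix $0<n_0<n_1<1<n_2$, and take $U_0=0.2$ and $\tau_f=7.5\,\tau_d$, as in [3]. There is $c>0$ with the following property. Let $\tau_m,\tau_m^i,\tau_d,\Delta>0$ and $H^{(e)}+I_B\ge0$ be given. For all but countably many $J$ such that

$$\kappa^{2/5}<\theta<c\,\kappa^{2/3},\tag{3}$$

for every integer $N$ with

$$2\le N\le\frac{\theta\ln\kappa}{7\tan(\pi n_1/2)},\tag{4}$$

and for every $N_{\rm pop}>N$, one can choose $H^{(i)}$, positive $\Delta^{(i)},J_{ie},J_{ee}^{(c)}$ and negative $J_{ei},J_{ii}$ so that the autonomous network has a stable $N$-item splay state. Its period satisfies $|T_c/\tau_d-1|<0.1$, and it is resetting if $N\le\theta\kappa^{-1/3}$.

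For the same parameters the resting state is stable. Moreover, every assignment of a nonempty set of populations to the $N$ slots is realized, up to a small timing error, by a stable periodic orbit.

Stability means exponential orbital stability in the full system.

### Maximal capacity

**Corollary.** Fix thresholds as in Theorem 2.

(i) Over all parameters with $J^2/(\pi^2\Delta)\le\kappa$, the largest number of items in a stable splay state is of order $\kappa^{2/3}\ln\kappa$ as $\kappa\to\infty$.

(ii) For stable resetting splay states it is of order $\kappa^{1/3}$.

(iii) Fix $\tau_m=15$ ms, $\tau_d=200$ ms, $\tau_f=1500$ ms, $U_0=0.2$, $\Delta=0.1$ and $H^{(e)}+I_B=0.05$, as in [3]. Require $T_c\le447$ ms, the longest cycle estimated there. As $J\to\infty$, the largest number of items in a stable splay state, over the remaining parameters, is of order $J\ln J$.

The upper bounds follow from Theorem 1. For the lower bounds in (i) and (ii), choose $\tau_d$ so that $\theta=c\kappa^{2/3}/2$, and decrease $J$ slightly if it is exceptional. In (iii), condition (3) holds for all large $J$, and the lower bound is asserted outside the countable exceptional set.

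Eq (1) thus cannot be extrapolated in either direction. At fixed $\mathcal C$ and $\tau_f/\tau_d$ it grows linearly with $\tau_d/\tau_m$, whereas the capacity stays bounded. For the networks constructed in (iii) one has $\mathcal C\le O(J)$, so they exceed Eq (1) by a factor of order at least $\sqrt J\ln J$.

## Discussion

The exponents have a simple interpretation. A burst starts from the background firing of the most excitable neurons. While it builds up, an unloaded population emits about $\kappa^{-1/3}$ spikes per neuron. If each burst must build up separately, only about $\kappa^{1/3}$ bursts fit in a cycle. The burst itself is shorter than its build-up by a factor $\kappa^{1/3}\ln\kappa$, and this factor is gained when many populations build up at once.

Their order must then be stabilized. We do this through the damped oscillations of the inhibitory pool around its focus, a feature of the exact model that is emphasized in [3]. The result resembles the nested-oscillation code of Lisman and Idiart [8]. The locking uses two known ideas: coupling oscillators through a resonant load [9], and creating clusters with a high harmonic of the interaction function [10].

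These are limits of the model, and not predictions of human performance. The constants are not optimized, and nothing here contradicts the five items found for the couplings of [3]. The construction needs instantaneous synapses, small $\Delta^{(i)}$ and weak $J_{ie}$, and we give no estimate of its robustness. Plasticity acts at the population level, and neuron-specific plasticity can behave differently [11]. For the unevenly spaced states of Theorem 1(c), the gap between $\kappa^{2/3}\ln\kappa$ and $\kappa$ remains open.

## Methods

We measure time in units of $\tau_m$ and put $K=J/\pi$. The letters $c,C$ denote positive constants that may change from line to line.

### Removal of the common input

With $y=\pi r$ and $z=v+iy$, an excitatory population obeys

$$\dot z=z^2+I(t)+i\Delta+Kwy .$$

The common input acts by Möbius maps, which are isometries of the hyperbolic plane [12, 13]. We use this to eliminate it.

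For $K=0$, write $z=-\dot\psi/\psi$. Then $\ddot\psi+(I+i\Delta)\psi=0$ and $\frac{d}{dt}\operatorname{Im}(-\dot\psi\bar\psi)=\Delta|\psi|^2$. The period map therefore sends the closed upper half-plane, including $\infty$, into its interior. By Brouwer's theorem there is a $T_b$-periodic solution $z_*=v_*+iy_*$ with $y_*>0$. Reversing time gives another, $z_-=v_-+iy_-$, with $y_-<0$. These are the Weyl solutions of Hill's equation, compare [14].

For any population on the cycle,

$$\frac d{dt}\log(z-z_-)=z+z_-+\frac{Kwy}{z-z_-}.$$

The difference $z-z_-$ stays in the upper half-plane. Integrating the imaginary part over a cycle gives $\int(y+y_-)\ge0$, and the same computation for $z_*$ gives $\int(y_*+y_-)=0$. Applying this to the unloaded population yields

$$S:=\int_0^{T_c}y_*\,dt\le\pi n_0 .$$

Now take a loaded population. Put $ds=y_*dt$ and $\zeta=a+ib=(z-v_*)/y_*$. With a prime for $d/ds$,

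$$\zeta'=\zeta^2+1+\gamma(i-\zeta)+gwb,\qquad \gamma=\frac\Delta{y_*^2},\qquad g=\frac K{y_*}=\sqrt{\kappa\gamma}.\tag{5}$$

The functions $\gamma$ and $g$ have period $\sigma=S/N$. Their integrals over a slot are $D$ and $\Theta:=KT_b$. The first of these identities follows by integrating $\dot y_*/y_*=\Delta/y_*+2v_*$. By the Cauchy–Schwarz inequality,

$$\Theta^2\le\kappa\sigma D.\tag{6}$$

A bar denotes the mean over $0\le s\le S$. Since $b\,ds=y\,dt$, property 2 gives

$$\bar b>1,\qquad \sigma\bar b\le\frac{\pi n_2}{N},\qquad \max b\ge\frac{\pi n_1}\sigma\ge N.\tag{7}$$

Define $Q=|\zeta-i|^2/b$ and $P=Q+4=|\zeta+i|^2/b$. They satisfy

$$a^2\le Qb,\qquad 2|a|\le Q+2,\qquad b+1\le|\zeta+i|\le P.$$

From Eq (5),

$$Q'=2gwa-\gamma(1+1/b)Q\ \le\ 2\kappa b-\tfrac12\gamma Q,\tag{8}$$

where we used $2\sqrt{\kappa\gamma Qb}\le2\kappa b+\gamma Q/2$. Taking $w=0$ in the identity also shows that $z_*$ is unique and attracts the upper half-plane.

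For any $A\ge1$, Eq (5) also gives

$$\frac d{ds}\arg(\zeta+iA)=b-\frac{A\,(a^2+b(b+A))+(1+gwb)(b+A)}{|\zeta+iA|^2}+\frac{\gamma(1+A)a}{|\zeta+iA|^2}.\tag{9}$$

The argument lies in $(0,\pi)$, and the last term is at most $\gamma$ in absolute value. Integrating over a cycle with $A=1$, we obtain

$$\pi(n_1-n_0)\le\int_0^S\frac{g\,(b+1)}P\,ds+\int_0^S\gamma\,ds.\tag{10}$$

### Cost of starting a burst

**Lemma 1.** If $N>3n_2/n_1$, then $N\le C\kappa^{1/3}(1+1/D)$.

*Proof.* Put $\ell=\sigma(1+1/D)$. Over an interval of length $l$, the integral of $\gamma$ is at least

$$\max\{0,D(l/\sigma-1)\}\ge l/\ell-1.\tag{11}$$

Hence Eq (8) gives, for $s\ge s_0$,

$$Q(s)\le\sqrt e\,\Big[Q(s_0)e^{-(s-s_0)/2\ell}+2\kappa\int_{s_0}^se^{-(s-s')/2\ell}\,b(s')\,ds'\Big].\tag{12}$$

Letting $s_0\to-\infty$ and averaging, we get $\bar Q\le7\kappa\ell\bar b$. The mean of $Q/(7\kappa\ell\bar b)+b/\bar b$ is thus at most $2$. So there is a time $s_0$ with $Q(s_0)\le14\kappa\ell\bar b$ and $b(s_0)\le2\bar b$.

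After $s_0$, and as long as $b\le8\bar b$, Eq (12) gives $Q\le80\kappa\ell\bar b$. Hence $|a|b\le C\sqrt{\kappa\ell}\,\bar b^2$. The equation $(b-1)'=2ab-\gamma(b-1)$ and Eq (11) then give

$$b\le2\bar b+C\bar b\,(\kappa\ell^3\bar b^2)^{1/2}.$$

If $\kappa\ell^3\bar b^2$ were below a small absolute constant, continuity would give $b\le3\bar b$ for all later times. But Eq (7) gives $\max b\ge(n_1/n_2)N\bar b>3\bar b$. Therefore

$$c\le\kappa\ell^3\bar b^2\le\kappa(\ell\bar b)^3\le\kappa\,(\pi n_2/N)^3(1+1/D)^3.\qquad\blacksquare$$

### Minimal inter-burst interval

**Lemma 2.** If $N\ge9$, then $\Theta\ln N\ge c$.

*Proof.* Write $P_+=\max P$, so that $P_+>N$ by Eq (7).

Suppose first that $D\ge1$. Eq (8) gives $Q'\le(g-\gamma)Q+2g$. If $\Theta\le1/2$, summing over past slots gives $Q\le\sum_{j\ge0}e^{(1-j)/2}<5$. This contradicts $P_+>9$, so $\Theta>1/2$.

Now let $D<1$. Let $W$ be an interval of $m=\min(N,\lceil1/D\rceil)$ slots that ends at a maximum of $P$. Then $\int_W\gamma=mD\le2$, $|W|\le S$ and $\int_Wb\le\pi n_2$. Integrating Eq (9) gives, for every $A\ge1$,

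$$\int_W\frac{A\,(|\zeta|^2+gwb)}{(|\zeta|+A)^2}\,ds\le\pi+\pi n_2+2.\tag{13}$$

We draw two consequences. First, take $A=P_+\ge|\zeta|$. Then $\int_W(|\zeta|^2+gwb)\le CP_+$, so $\int_W|\zeta'|\le CP_+$ by Eq (5).

Second, the part of $W$ where $|\zeta|\ge A$ has measure at most $C/A$. Put $A_0=\pi n_0/S\ge1$. By Eq (7), $P_+=\rho NA_0$ with $\rho\ge1$. Integrating the measure bound from $A_0$ to $P_+$ gives $\int_W|\zeta+i|\le C\ln(\rho N)$. Since $1/\sigma=P_+/(\pi n_0\rho)$, it follows that

$$\sigma^{-1}\int_W|\zeta+i|\le CP_+\ln N .$$

On each slot, the maximum of $|\zeta+i|$ is at most its mean plus $\int|\zeta'|$, and $g$ has integral $\Theta$. Summing over the slots,

$$\int_Wg\,|\zeta+i|\,ds\le\varepsilon P_+,\qquad\varepsilon:=C\,\Theta\ln N.\tag{14}$$

We may assume $\varepsilon\le1/8$. Integrate $Q'\le2g|\zeta+i|-\gamma Q$ over $W$ and use $P_+\le2\max Q$. This gives $1-e^{-mD}\le4\varepsilon\le1/2$. Hence $mD<1$, which forces $m=N$, and $ND\le8\varepsilon$.

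So $W$ is a whole cycle. Since $P'\le2g|\zeta+i|$, Eq (14) gives $P\ge P_+/2$ throughout it. Eq (10) now yields $\pi(n_1-n_0)\le2\varepsilon+8\varepsilon$. ∎

### Proof of Theorem 1

Lemma 2 is the first inequality in (a). If $D\ge1$, Lemma 1 gives (b), and then $N\le N^2\le C\kappa^{2/3}$. If $D<1$, Lemma 1 gives $D\le C\kappa^{1/3}/N$. Lemma 2 and Eq (6) then give

$$\frac{c}{\ln^2N}\le\kappa\sigma D\le\frac{C\kappa^{4/3}}{N^2},$$

which completes (a).

For (c), construct $z_*$ with period $T_c$. Eqs (5), (8) and (10) remain valid. One of the $N$ intervals has $s$-length at most $S/N$, so the corresponding population has $\max P\ge\max b\ge N$. Put $D_c=\int_0^S\gamma$. Eq (8) gives

$$(1-e^{-D_c/2})\max Q\le2\pi n_2\kappa,\qquad\max P\le\min P+2\pi n_2\kappa .$$

The first inequality settles the case $D_c\ge\pi(n_1-n_0)/2$. Otherwise, Eq (10), the Cauchy–Schwarz inequality and $b+1\le P$ give

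$$\pi(n_1-n_0)/2\le\big(2\pi n_2\,\kappa D_c/\min P\big)^{1/2}.$$

Thus $\min P\le C\kappa$, and the second inequality finishes the proof. ∎

### A single population at strong coupling

We turn to Theorem 2. Put

$$\omega=(K\Delta)^{1/3},\qquad\epsilon=\kappa^{-1/3},\qquad\mu=\frac1{\omega\tau_d}=\frac1{\epsilon\theta},\qquad\nu=\frac\epsilon\mu,\qquad L=\ln\frac1\epsilon.$$

Condition (3) gives $\mu^4<\nu<c$. Below, $o(1)$ refers to $\mu,\nu\to0$ with $\nu>\mu^4$. In this limit $L\to\infty$, and $\mu L^C\to0$ for every $C$.

Take the constant input $I=-h\omega^2$, rescale time by $\omega$, and set $v=\omega V$, $y=\omega\epsilon Y$, $X=(V,Y)$ and $q=(u,x)$. Eq (2) becomes

$$\dot V=V^2-\epsilon^2Y^2-h+wY,\qquad\dot Y=1+2VY,\qquad\dot q=\mu G(q)+\frac{\epsilon Y}\pi F(q),\tag{15}$$

where $G=(\frac2{15}(\frac15-u),\,1-x)$ and $F=(\frac15(1-u),\,-ux)$. The spike count is $\int\epsilon Y\,dt/\pi$.

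#### Limiting synaptic map

The time-one map of $F$ and the flow of $G$ are

$$B(q)=\big(1-(1-u)e^{-1/5},\ x\,e^{-1+5(1-u)(1-e^{-1/5})}\big),$$

$$\Phi_\tau(q)=\big(\tfrac15+(u-\tfrac15)e^{-2\tau/15},\ 1-(1-x)e^{-\tau}\big).$$

The fixed point $q_c$ of $\Phi_1\circ B$ is found by solving two linear equations in succession. To four decimals,

$$q_c=(0.6477,\,0.7768),\qquad w_c:=w(q_c)=0.5031,\qquad w(Bq_c)=0.2798 .$$

Along the recovery from $Bq_c$ to $q_c$, we have $d\ln w/d\tau\ge(1-x)/x-2/15>0.15$.

For $q$ near $q_c$, let $\tau(q)$ be the time at which $w(\Phi_\tau Bq)$ reaches $w_c$, and put $\Pi(q)=\Phi_{\tau(q)}Bq$. With $E=D\Phi_\tau DB$,

$$D\Pi=E+G\,d\tau,\qquad d\tau=-\frac{\nabla w^{\mathsf T}E}{\nabla w\cdot G}.\tag{16}$$

At $q_c$,

$$E=\begin{pmatrix}0.7165&0\\-0.1311&0.1862\end{pmatrix},\qquad\nabla w\cdot G=0.0982,\qquad\nabla w\cdot EG=-0.0012 .$$

The matrix $D\Pi$ has rank one, so its eigenvalues are $0$ and its trace, which lies in $(0.91,0.92)$.

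Choose a norm and a small closed ball $\mathcal B$ about $q_c$ on which $\|D\Pi\|\le0.95$ and $w(q)-w(Bq)>1/5$. Take it small enough that $w>1/4$ and $\nabla w\cdot G>0$ along the recovery arcs, slightly prolonged.

#### Fast dynamics

Set $h=3(w_c/4)^{2/3}\approx0.753$. For $\epsilon=0$ and frozen $w>0$, the equilibria satisfy $Y=-1/(2V)$ and $w=2V(V^2-h)$. There are none for $w>w_c$. For $w<w_c$ there is one, $X_w$, with $-\sqrt h<V<-\sqrt{h/3}<-1/2$. Its Jacobian $A_w$ has negative trace and determinant $6V^2-2h>0$.

The implicit function theorem gives a resting equilibrium of Eq (15) near $X_{1/5}$, $q=(1/5,1)$. Two of its eigenvalues are close to those of $A_{1/5}$. The other two are $-\mu(1+o(1))$ and $-\mu(2/15+o(1))$. It is therefore stable, and it emits $O(\nu)$ spikes in a time $O(1/\mu)$.

Next take $\epsilon=0$ and $w=w_c$, and start at $V=0$ with $h/w_c\le Y\le28$. Then $\dot V\ge V^2+w_ct$, so the solution blows up in bounded time. The quantity $\mathcal E=(V^2-h)/Y-w_c\ln Y$ obeys

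$$\dot{\mathcal E}=-(\mathcal E+w_c\ln Y+w_c)/Y$$

and stays bounded. Hence $Y\to\infty$ and $V^2/Y=w_c\ln Y+O(1)$. Fix $Y_1$ so large that all these solutions cross $Y=Y_1$ with $10\sqrt{Y_1}<V<Y_1/2$. We use the section

$$\Sigma=\{Y=Y_1,\quad10\sqrt{Y_1}\le V\le Y_1/2,\quad q\in\mathcal B\}.$$

### The bursting cycle

**Lemma 3.** For small $c$ in (3), orbits starting on $\Sigma$ return to its interior. In the coordinates $(V,q)$, the return map $\mathcal R$ and the return time $\mathcal T$ satisfy, uniformly on $\Sigma$,

$$\mathcal R_q=\Pi+o(1),\qquad\mu\mathcal T=\tau+o(1),$$

$$D\mathcal R=\begin{pmatrix}o(1)&O(1)\\o(1)&D\Pi+o(1)\end{pmatrix},\qquad\mu\,d\mathcal T=(0,d\tau)+o(1).$$

*Proof.* Start at $(V_0,q_0)\in\Sigma$ at time $0$. We follow the orbit together with a first variation, whose initial value is tangent to $\Sigma$ and has size at most one. For later use, we allow a source $\iota(t)$ in the variational equation for $V$, with $\iota=O(1)$ during Steps 1 and 2.

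*Step 1: the burst.* Put

$$M=\frac{V^2+\epsilon^2Y^2}{Y},\qquad\sinh\lambda=-\frac V{\epsilon Y},\qquad\chi=\epsilon\cosh\lambda .$$

Then $Y=M/\chi^2$ and $V=-(M/\chi)\tanh\lambda$. Eq (15) is equivalent to

$$\begin{aligned}
\beta\,\frac{dM}{d\lambda}&=-2w\tanh\lambda+\frac{2h\chi^2\tanh\lambda+2\epsilon^2\chi-\chi^3}M,&
\beta\,\frac{dt}{d\lambda}&=\frac\chi M,\\
\beta\,\frac{dq}{d\lambda}&=\frac{\operatorname{sech}\lambda}\pi F+\frac{\mu\chi}MG,&
\beta&=1-\frac wM+\frac{h\chi^2-\chi^3\tanh\lambda}{M^2}.
\end{aligned}\tag{17}$$

Initially $M\ge100$, $\chi<1$ and $\lambda=\lambda_0=-L+O(1)$. We stop at the positive value $\lambda_1=L+O(1)$ where $\chi=1$. Note that $\int\chi\,d\lambda\le2$.

While $M\ge50$, we have $|\beta-1|<0.03$. Up to an error $O(\mu)$, the vector $q$ then follows $F$ for a time at most $1.04$, so $w>1/5$. The second term in the equation for $M$ changes $M$ by less than $1$. Consequently, for $\lambda\le0$, $M$ stays above $50$ and $M\ge c(1+\lambda-\lambda_0)$.

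In particular $\beta=1+O(1/L)$ on $[-L/2,0]$, and $M(0)=(2w(q_0)+o(1))L$. Continue to $\lambda>0$ as long as $M\ge L/4$. Up to $o(1)$, $q$ is the image of $q_0$ under the flow of $F$ for the time $\pi^{-1}\int_{-\infty}^\lambda\operatorname{sech}$. Thus

$$M(\lambda)=2w(q_0)L-2w(Bq_0)\lambda+o(L)\qquad(\lambda\ge0).\tag{18}$$

This exceeds $L/3$ up to $\lambda_1$, so the estimates hold on the whole interval. The step lasts a time $O(1)$, contains $1+o(1)$ spikes, and ends with $q=Bq_0+o(1)$. Moreover,

$$M\asymp1+\lambda-\lambda_0,\qquad\int\frac{d\lambda}{M^2}=O(1),\qquad\int\frac{\operatorname{sech}\lambda+\mu\chi}M\,d\lambda=o(1).\tag{19}$$

Variations at fixed $\lambda$ start from $\delta M,\delta t=O(1)$ and $\delta q=\delta q_0+o(1)$. The source $\iota$ acts as a variation of $h$. Differentiating Eq (17) gives

$$\Big|\frac{d\,\delta M}{d\lambda}\Big|\le C\Big(\frac{|\delta M|}{M^2}+|\delta q|+\chi\Big),$$

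$$\frac{d\,\delta q}{d\lambda}=\frac{\operatorname{sech}\lambda}\pi DF\,\delta q+O\Big(\frac{\operatorname{sech}\lambda+\mu\chi}M\Big)\Big(1+|\delta q|+\frac{|\delta M|}M\Big).$$

By Eq (19), the first relation gives $|\delta M|\le CM(1+\sup_{[\lambda_0,\lambda]}|\delta q|)$. Gronwall's inequality in the second then bounds $\delta q$. At $\lambda_1$ we obtain $\delta q=DB\,\delta q_0+o(1)$, $\delta M=O(L)$ and $\delta t=O(1)$.

*Step 2: the descent.* Now $Y=M\asymp L$ and $V=-M\sqrt{1-\epsilon^2}$. Follow the orbit until the time $t_0$ at which $V=-16$. While $Y\le2|V|$,

$$\tfrac12V^2\le\dot V\le\tfrac98V^2 .$$

On the boundary $Y=2|V|$ we have $\frac d{dt}(Y+2V)\le1-\frac74V^2<0$, so the condition persists. The step therefore lasts at most $1/8$, and

$$\tfrac89\ln L-C\le\int|V|\,dt\le2\ln L+C .$$

The product $m=Y|V|$ starts at a value of order $L^2$ and obeys $\dot m=|V|\,[1-(2+\dot V/V^2)m]$. Hence $8/25\le m(t_0)\le2/5+O(L^{-2/9})$. At $t_0$ this gives

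$$1/50\le Y\le1/32,\qquad\dot Y\ge1/6,\qquad\dot V\ge128 .$$

Only $o(1)$ spikes are emitted in this step, and $q$ changes by $o(1)$.

From here on, variations are taken at fixed time. The Jacobian of Eq (15) is $O(|V|)$ during the descent, so they grow by at most a power of $L$. Its $q$-rows are $O(\mu L)$. Thus

$$\delta q(t_0)=DB\,\delta q_0+o(1),\qquad|\delta X(t_0)|\le L^C .$$

*Step 3: the recovery.* While $Y\le Y_1$, we have $\dot q=\mu(G+O(\nu))$. So $q$ follows its recovery arc up to $o(1)$, with $w>1/4$ and $\dot w\asymp\mu$. Differentiating Eq (15),

$$\ddot X=A\dot X+e_1Y\dot w,\qquad A=\begin{pmatrix}2V&w-2\epsilon^2Y\\2Y&2V\end{pmatrix},\qquad e_1=\begin{pmatrix}1\\0\end{pmatrix}.\tag{20}$$

The off-diagonal entries of $A$ are positive. Its propagator $\Psi$ is therefore entrywise nonnegative, and both $V$ and $Y$ increase.

Fix $w'<w_c$. As long as $w\le w'$, the region $X\le X_{w'}$ is forward invariant, and $A\le A_{w'}$ entrywise. Hence, for times $t'\le t$ in this range,

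$$0\le\Psi(t,t')\le e^{(t-t')A_{w'}}.\tag{21}$$

While $V\le0$ we have $\dot Y\le1$, and $\dot V\ge1$ once $Y\ge12$. So $Y\le28$ until $V$ reaches $0$. For fixed $\eta>0$ and $w\ge w_c+\eta$, the absence of equilibria gives $\dot V+\dot Y\ge c_\eta$ in this compact region. Therefore $V$ reaches $0$ when $w=w_c+o(1)$. At that moment $h/w\le Y\le28$, since $\dot V>0$.

By continuous dependence and the choice of $Y_1$, the orbit reaches the interior of $\Sigma$ a bounded time later, at $t_1=\mathcal T$. This proves the first two assertions.

If $V\ge-1/4$, then $w\ge w_c$, and the fast field has no zero there. The orbit thus spends only a bounded time in this region, and

$$\int_t^{t_1}V\le C-c\,(t_1-t)\qquad(t_0\le t\le t_1).\tag{22}$$

We also claim that, for each $\eta>0$,

$$\Psi(t_1,t)=O(e^{-c_\eta/\mu})\qquad(t_0\le t\le t_1-\eta/\mu).\tag{23}$$

Put $t_2=t_1-\eta/(2\mu)$. Eq (21) makes $\Psi(t_2,t)$ exponentially small. Integrating Eq (20) over $[t_2-1,t_2]$ shows that both components of $\dot X(t_2)$ are at least $c\mu$. Since $\Psi(t_1,t_2)\dot X(t_2)\le\dot X(t_1)=O(1)$, we get $\Psi(t_1,t_2)=O(1/\mu)$. This proves the claim.

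*Step 4: variations during the recovery.* The variation $\xi=\delta X$ solves

$$\dot\xi=A\xi+e_1\varphi,\qquad\varphi=Y\delta w+\iota.$$

Since $Y\dot w\ge c\mu$, comparison with Eq (20) gives

$$|\xi_Y|\le C\dot Y\,\big(|\xi(t_0)|+\mu^{-1}\sup|\varphi|\big).$$

This variation enters the equation for $\delta q$ with a factor $O(\mu\nu)$, and $\int\dot Y\le Y_1$. For small $\nu$ we conclude that

$$\delta q(t)=D\Phi_{\mu(t-t_0)}\,\delta q(t_0)+O(\nu)(1+\sup|\iota|).\tag{24}$$

Put $p(t)=\Psi_{21}(t_1,t)/\dot Y(t_1)\ge0$. The arrival on $\Sigma$ is advanced by $\mathcal A=\xi_Y(t_1)/\dot Y(t_1)$. Variation of constants and Eq (23) give

$$\mathcal A=\int_{t_0}^{t_1}p\,\varphi\,dt+o(1),\qquad1=\int_{t_0}^{t_1}p\,Y\dot w\,dt+o(1).\tag{25}$$

In particular $\mu\int p\asymp1$. The arrival point changes by

$$\delta q_1=\delta q(t_1)-\dot q\,\mathcal A,\qquad\delta V_1=\mathcal W(t_1)/\dot Y(t_1),\qquad\mathcal W=\xi_V\dot Y-\xi_Y\dot V .$$

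The Wronskian obeys $\dot{\mathcal W}=4V\mathcal W+\varphi\dot Y-Y\dot w\,\xi_Y$. Let $\tilde\xi\ge|\xi|$ be the solution with data $|\xi(t_0)|$ and source $|\varphi|$, absolute values being taken componentwise. Positivity gives $\tilde\xi_Y(t)\exp(2\int_t^{t_1}V)\le\tilde\xi_Y(t_1)$. Solving for $\mathcal W$ and using Eq (22), we obtain

$$|\delta V_1|\le C\int_{t_0}^{t_1}\big(e^{-c(t_1-t)}+\mu p\big)|\varphi|\,dt+o(1).\tag{26}$$

Now set $\iota=0$. By Eqs (23) and (25), the measure $pY\dot w\,dt$ has mass $1+o(1)$ and concentrates at the arrival, on the slow time scale. Integrating $\mu\,\delta w/\dot w$ against it and using Eqs (16) and (24) gives $\mu\mathcal A=-d\tau\,\delta q_0+o(1)$. Hence $\delta q_1=D\Pi\,\delta q_0+o(1)$. Finally, Eq (26) gives $|\delta V_1|\le C|\delta q_0|+o(1)$. ∎

By Lemma 3, $\mathcal R$ is a contraction in the norm $\max(c'|\delta V|,\|\delta q\|)$, for a small fixed $c'$. Its fixed point gives an exponentially stable cycle. The period is $T=(1+o(1))\epsilon\theta$, and there are $1+o(1)$ spikes per cycle.

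By Eqs (17) and (18), for fixed $\lambda_*$ the range $|\lambda|\le\lambda_*$ contains $\frac2\pi\arctan\sinh\lambda_*+o(1)$ spikes. It occupies the fraction

$$(1+o(1))\,\frac{2\epsilon\sinh\lambda_*}{2w_cL\,T}=(1+o(1))\,\frac{3\sinh\lambda_*}{w_c\,\theta\ln\kappa}$$

of the cycle. Take $\sinh\lambda_*=1.1\tan(\pi n_1/2)$. Since $3.3/w_c<7$, for every $N$ in Eq (4) more than $n_1$ spikes fall in an interval of length $T/N$.

### Phase response

Let $Z(t)$ be the derivative of the asymptotic phase with respect to $V$ along the cycle. Phase is measured in units of time, and $t=0$ lies on $\Sigma$. Put $\Omega=2\pi/T$ and $c_j=\overline{\hat Z_j}\,\hat Y_j$, where hats denote Fourier coefficients.

**Lemma 4.** Fix $\tau_d$ and $\Delta$. For all but countably many $J$ satisfying (3), $\operatorname{Im}c_N\ne0$ for every $N\ge1$.

*Proof.* The admissible values of $J$ form a half-line. On it the cycle is the unique fixed point of an analytic contraction, so the cycle, $Z$ and $c_N$ depend real-analytically on $J$. It suffices to show that $\operatorname{Im}c_N\ne0$ for fixed $N$ and large $J$. In this limit $\nu=\Delta\tau_d^2\mu=O(\mu)$.

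The interval $[0,t_0]$ has bounded length and contains $1+o(1)$ spikes. The rest of the cycle contains $O(\mu)$ spikes. Hence $\hat Y_N=|\hat Y_N|e^{-iN\Omega t_b}\ne0$ with $t_b=O(1)$. It follows that $\operatorname{Im}c_N$ is a positive multiple of

$$\int_0^TZ\iota\,dt,\qquad\iota(t)=\frac{\sin N\Omega(t-t_b)}{N\Omega}.$$

This integral is the phase advance produced by the source $\iota$ over one cycle, starting from zero variation. We have $\iota=O(1)$ on $[0,t_0]$, $|\iota|\le C+T-t$, and $\sup|\iota|=O(1/\mu)$. By Eq (24), $\delta q=O(1)$.

Put $\Lambda=-\mu\int_{t_0}^Tp\,\iota\,dt$ and fix a large $R$. We split the integral into three ranges.

- For $T-t\le R$, both $p$ and $\iota$ are bounded, and the contribution is $o(1)$.
- For $T-t\ge T/(8N)$, the contribution is $o(1)$ by Eq (23).
- In between, $\iota\le-R/2$, and $\mu\int p\ge c$ with $c$ independent of $R$.

Thus $\Lambda\to\infty$ and $\mu\int p|\iota|=\Lambda+o(1)$. Eqs (25) and (26) give

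$$\mu\mathcal A=-\Lambda+O(1),\qquad\delta q_1=\Lambda\,(G+o(1)),\qquad\delta V_1=O(\Lambda).$$

The differential of the asymptotic phase on $\Sigma$ is $-\sum_{j\ge0}d\mathcal T\,D\mathcal R^j$. Put $\mathbf y=(1-D\Pi)^{-1}G\ne0$, evaluated at $q_c$. Lemma 3 and the uniform contraction give

$$\mu\int_0^TZ\iota\,dt=-\Lambda\,\big(1+d\tau\,\mathbf y+o(1)\big).$$

By Eq (16), $(1-E)\mathbf y=(1+d\tau\,\mathbf y)\,G$. Since $1-E$ is invertible, $1+d\tau\,\mathbf y\ne0$. ∎

### Locking by the inhibitory pool: proof of Theorem 2

Fix $J$ as in Lemma 4, together with $N$ and $N_{\rm pop}$. We begin with $J_{ee}^{(c)}=J_{ii}=0$.

Write $z_0=v_0+i\pi\tau_m^ir_0$. Any point $z_0^*$ of the open upper-left quadrant is an equilibrium of the undriven pool, if we set $H^{(i)}+I_B+i\Delta^{(i)}=-(z_0^*)^2$. This choice has $\Delta^{(i)}>0$. The eigenvalue in the rescaled time is $\varsigma=2z_0^*/(\omega\tau_m^i)$, so we may take

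$$\varsigma=iN\Omega-\rho e^{i\phi},\qquad\rho>0\text{ small},\qquad|\phi|<\pi/2.$$

Because $\operatorname{Im}c_N\ne0$, we can fix $\phi$ so that $\operatorname{Re}(c_Ne^{-i\phi})<0$. Choose $J_{ei}<0$ so that $H^{(e)}+I_B+J_{ei}r_0^*=-h\omega^2$.

Put $z_0=z_0^*+(\epsilon J_{ie}/\pi)\,\eta$. The network consists of copies of Eq (15), each with the extra term $-\alpha\operatorname{Im}\eta$ in $\dot V$, together with

$$\dot\eta=\varsigma\eta+\sum_kY_k+O(\alpha)\,\eta^2 .$$

Here $\alpha$ is a positive multiple of $J_{ie}$, and $\rho$ is held fixed as $\alpha\to0$.

Select $n\ge1$ loaded populations. At $\alpha=0$, place them on the cycle with arbitrary phases $\vartheta_k$, place the others at rest, and let $\eta$ be the periodic response. These $T$-periodic orbits fill an $n$-torus. All Floquet multipliers transverse to it lie inside the unit circle.

We use the persistence and phase-reduction theorem for such a torus [15, 16]. For small $\alpha$ it persists as a smooth, exponentially attracting torus. Over one period, each phase changes by the integral of $Z$ against the perturbation along the unperturbed orbit, with an error $O(\alpha^2)$ in $C^1$. In our case this gives

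$$\vartheta_k\mapsto\vartheta_k+\alpha T\Big[\text{const}+\sum_{l\text{ loaded}}\Gamma(\vartheta_l-\vartheta_k)\Big]+O(\alpha^2),\tag{27}$$

$$\Gamma(\psi)=-\sum_{j\in\mathbb Z}\frac{c_j}{2i}\Big(\frac1{ij\Omega-\varsigma}-\frac1{ij\Omega-\bar\varsigma}\Big)e^{ij\Omega\psi}.$$

As $\rho\to0$, only the terms $j=\pm N$ are unbounded, and the $c_j$ decay rapidly. Therefore, in $C^1$,

$$\rho\,\Gamma\to\Gamma_0(\psi)=-\operatorname{Im}\big(c_Ne^{-i\phi}e^{iN\Omega\psi}\big),\qquad\Gamma_0'(0)=-N\Omega\operatorname{Re}(c_Ne^{-i\phi})>0 .$$

The function $\Gamma_0$ has period $T/N$. With $\Gamma_0$ in place of $\Gamma$, any assignment of the phases to multiples of $T/N$ gives equal drifts to all loaded populations. The linearization of the drift on the phase differences is $-n\Gamma_0'(0)$ times the identity.

Apply the implicit function theorem first for small $\rho$. Then apply it for small $\alpha$ to the return map on the torus. Each assignment continues to a locally unique, exponentially stable periodic orbit. There are finitely many assignments, so one choice of $\rho$ and $\alpha$ serves for all of them and keeps the resting state stable. By hyperbolicity, these states persist for small $J_{ee}^{(c)}>0$ and $J_{ii}<0$, with $J$ unchanged.

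Consider the assignment with exactly one population per slot. Permuting these populations cyclically maps the orbit to itself, by local uniqueness. The permutation thus acts as a time shift close to $T_c/N$. Its $N$th power is the identity, so the shift equals $T_c/N$. This is property 1. Properties 2 and 3 hold with strict inequalities at $\alpha=0$, as does $|T_c/\tau_d-1|<0.1$, so they persist.

Finally, $I$ is uniformly close to $-h\omega^2$, so $-v_*>0.8\,\omega$. Hence $D>1.4\,\omega\tau_d/N=1.4\,\theta\kappa^{-1/3}/N$, and the state is resetting when $N\le\theta\kappa^{-1/3}$. ∎

## References

1. Mongillo G, Barak O, Tsodyks M. Synaptic theory of working memory. Science. 2008;319:1543.
2. Mi Y, Katkov M, Tsodyks M. Synaptic correlates of working memory capacity. Neuron. 2017;93:323.
3. Taher H, Torcini A, Olmi S. Exact neural mass model for synaptic-based working memory. 2020. arXiv:2010.07071.
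4. Montbrió E, Pazó D, Roxin A. Macroscopic description for networks of spiking neurons. Phys Rev X. 2015;5:021028.
5. Taher H, Avitabile D, Desroches M. Bursting in a next generation neural mass model with synaptic dynamics: a slow-fast approach. 2021. arXiv:2109.06757.
6. Zhong W, Katkov M, Tsodyks M. Hierarchical working memory and a new magic number. 2024. arXiv:2408.07637.
7. Krishnan N, Poll DB, Kilpatrick ZP. Synaptic efficacy shapes resource limitations in working memory. 2017. arXiv:1710.11612.
8. Lisman JE, Idiart MAP. Storage of 7 ± 2 short-term memories in oscillatory subcycles. Science. 1995;267:1512.
9. Wiesenfeld K, Swift JW. Averaged equations for Josephson junction series arrays. Phys Rev E. 1995;51:1020.
10. Okuda K. Variety and generality of clustering in globally coupled oscillators. Physica D. 1993;63:424.
11. Gast R, Knösche TR, Schmidt H. Mean-field approximations of networks of spiking neurons with short-term synaptic plasticity. 2021. arXiv:2101.06057.
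12. Marvel SA, Mirollo RE, Strogatz SH. Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action. Chaos. 2009;19:043104.
13. Chen B, Engelbrecht JR, Mirollo R. Hyperbolic geometry of Kuramoto oscillator networks. J Phys A. 2017;50:355101.
14. Johnson R, Moser J. The rotation number for almost periodic potentials. Commun Math Phys. 1982;84:403.
15. Fenichel N. Persistence and smoothness of invariant manifolds for flows. Indiana Univ Math J. 1971;21:193.
16. Hoppensteadt FC, Izhikevich EM. Weakly Connected Neural Networks. Springer; 1997. Chapter 9.
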